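# Frozen-Gate RNNs: The Iteration Cost of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-Point RNNs reach dense recurrences by iterating a diagonal one. We study how many iterations they need when the normalized gates depend only on the current token and are shared by all iterations. We assume bounded states and constant width, mixer Lipschitz constant and decoding margin, and we let the gates be tuned to the sequence length $T$. Finite automata then split into two classes. If an automaton contains a *hidden flip-flop*, a bit that is overwritten by the same letters that also preserve it, the optimal number of iterations with a fixed number $k$ of distinct gates is $\Theta(T^{1/(2k+1)})$. Every other automaton is tracked in $O(\log^2 T)$ iterations with a constant number of gates, and one gate suffices for $A_5$ and $S_5$. The lower bound is unconditional and holds at unlimited precision. The upper bounds use general Lipschitz mixers in exact arithmetic, and the polynomial one also uses a positional input.

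## 1 Introduction

Diagonal linear RNNs can be evaluated by parallel scans, but at fixed depth their state-tracking ability is limited (Merrill et al., 2024; Shakerinava et al., 2026). Movahedi et al. (2025) address this by repeating one diagonal layer until it converges:

$$
\mathbf h_t^{i}=\boldsymbol\lambda_t\odot \mathbf h_{t-1}^{i}+(\mathbf 1-\boldsymbol\lambda_t)\odot\big(\mathbf Q_t^i\mathbf B_t^i\mathbf x_t+(\mathbf I-\mathbf Q_t^i)\mathbf h_t^{i-1}\big). \tag{1}
$$

Here $t$ is the position and $i$ the iteration. The matrices may depend on the previous iterate, and their paper considers the gate $\boldsymbol\lambda_t$ both with and without such a dependence. We call the gate *frozen* when it depends on the token alone.

On $A_5$, they find that accuracy drops once the iteration budget falls below the training length. With $T$ iterations the total work is quadratic, and they leave faster convergence open. This raises two questions:

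1. How far can a better mixer reduce the number of iterations when the gates are frozen?
2. Which tasks are expensive, and are the group benchmarks among them?

The obstacle turns out to be erasure. A channel that decays quickly cannot hold a bit for long, while a channel that decays slowly accumulates traces of every bit written to it. A model that must repeatedly hold and overwrite a bit therefore needs decay rates spread over the whole range of time scales. Iterating a layer reuses its rates and creates no new ones. A group never overwrites anything, and so it escapes this obstacle.

**Summary.** For frozen gates tuned to $T$, bounded states, and constant width, Lipschitz constant and margin, we prove the following.

1. With $k$ distinct gates, every automaton with a hidden flip-flop needs $\Omega(T^{1/(2k+1)})$ iterations (Thm. 3.1).
2. For every fixed $k$ and every automaton, a weight-tied layer with a positional input attains this rate (Thm. 3.2).
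3. Every automaton without a hidden flip-flop is tracked by a weight-tied layer in $O(\log^2T)$ iterations, with a constant number of gates and no positional input (Thm. 4.2). This includes $A_5$ and $S_5$.

Both constructions use exact arithmetic and replace the structured mixer in Eq. 1 by a general Lipschitz map.

## 2 Background

**Frozen-Gate Models.** Let $\Sigma$ be a finite alphabet. A model of width $d$ consists of a gate $\boldsymbol\lambda:\Sigma\to[0,1]^d$ and mixers $\phi_t^i$. Starting from $\mathbf h^0_t=\mathbf h^i_0=0$, it computes

$$
\mathbf h_t^{i}=\boldsymbol\lambda(x_t)\odot \mathbf h_{t-1}^{i}+(\mathbf 1-\boldsymbol\lambda(x_t))\odot\phi_t^i\big(x_t,\mathbf h_t^{i-1},\mathbf h_{t-1}^{i-1}\big). \tag{2}
$$

Each $\phi_t^i(\sigma,\cdot,\cdot)$ maps $[-1,1]^{2d}$ to $[-1,1]^d$ and is $L$-Lipschitz in the maximum norm, where $L\ge1$. The *number of gates* $k$ is the number of distinct nonzero functions among $\lambda_1,\dots,\lambda_d$. Channels with the zero gate are called *registers* and do not count towards $k$.

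After rescaling, Eq. 2 covers Eq. 1 whenever the gates are frozen, the states are bounded and the mixing step is Lipschitz. It also covers damping with a preset schedule, since registers can store the previous iterate.

A model is *tied* if $\phi_t^i(\sigma,\cdot,\cdot)=\phi(\sigma,\rho_t,\cdot,\cdot)$ for a single Lipschitz map $\phi$ and input-independent numbers $\rho_t\in[0,1]$. It has *no positional input* if all $\rho_t$ are equal. It *converges in $\ell$ iterations* if $\mathbf h^{\ell+1}=\mathbf h^\ell$ on every input of length at most $T$. Our lower bound allows untied mixers, and our constructions are tied.

**State-Tracking.** An automaton $\mathcal A$ has a finite set $V$ of states, all reachable from its initial state. We write $qw$ for the state reached from $q$ by the word $w$. A model *tracks $\mathcal A$ up to length $T$ in $\ell$ iterations with margin $\gamma\in(0,1]$* if

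$$
\|\mathbf h^\ell_t(x)-\mathbf h^\ell_t(x')\|_\infty\ge\gamma
$$

whenever two words $x,x'$ of the same length $t\le T$ lead to different states. Throughout, $T\ge2$ and $\ell\ge1$.

**Hidden Flip-Flops.** A *hidden flip-flop* consists of states $p\ne q$ and words $e,a,b$ with

$$
pe=p,\quad qe=q,\qquad pa=qa=p,\qquad pb=qb=q,
$$

such that every letter of $a$ and $b$ also occurs in $e$. Thus no single letter announces that the bit is being overwritten.

An example is the seven-state *doubled-letter automaton* over $\{0,1\}$. It stores the last letter and the last letter that occurred twice in a row, if these exist. Take $p=(1,0)$, $q=(1,1)$, $e=01$, $a=001$ and $b=011$. Like every finite automaton, it is tracked exactly by a dense selective linear RNN with one-hot states.

**Related Works.** Closest in setting are Gonzalez et al. (2026) and Chiang (2027). The former bound the error of several fixed-point solvers and observe that diagonal ones slow down with length on $S_5$. The latter shows that a looped diagonal layer with delayed feedback is exact after $O(T)$ iterations, and that no fixed number of iterations tracks $A_5$ in a finite-state run. Shakerinava et al. (2026) and Rochau (2027) characterize the groups that fixed-depth stacks track at all lengths. Rochau also bounds the tracking length of a single uniformly decaying layer, which is the effect behind part (a) of Thm. 3.1. Zubić et al. (2026) study memory bounds for multi-layer models at finite precision.

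Logarithmic depth suffices for Transformers with positional information (Liu et al., 2023), and for commuting state-space layers whose dimension grows exponentially in $T$ (Heo et al., 2026). We are not aware of an earlier tight iteration bound in terms of the number of gates, or of the classification proved here.

Several of our ideas have older sources. The cost of erasure goes back to Landauer (1961), and our packing argument is a dissipative counterpart of the size bounds for reversible and quantum automata of Ambainis et al. (2002). Building flip-flop-free machines from delays, groups and finitely many irreversible steps follows the spirit of Stiffler (1973). We also borrow the balance between local and broadcast communication (Stout, 1983), the storage of symbols in the digits of a real number (Siegelmann and Sontag, 1995), and iterated tent maps (Telgarsky, 2016). Everything we need from these ideas is proved in the appendices.

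## 3 The Cost of Overwriting a Bit

We first show that the decay rates of a successful model cannot have large gaps (Sec. 3.1). We then match the resulting bound (Sec. 3.2) and show that it fails for gates that read the hidden state (Sec. 3.3).

### 3.1 From Gaps in Time Scales to a Lower Bound

Fix a hidden flip-flop. The *time scale* $\tau_j\in[0,\infty]$ of channel $j$ is defined by

$$
\exp(-1/\tau_j)=\prod_{t=1}^{|e|}\lambda_j(e_t).
$$

> **Theorem 3.1.** Let $\mathcal A$ have a hidden flip-flop. There is a constant $C$, depending only on $\mathcal A$ and the chosen flip-flop, with the following property. Suppose a model of the form (2) tracks $\mathcal A$ up to length $T$ in $\ell$ iterations with margin $\gamma$. Put
> $$B=\ell\ln(8L)+\ln(1/\gamma),\qquad R=Cd\ell B.$$
> Then for every real $s\ge1$:
>
> **(a)** if $T\ge CBs$, some channel has $s<\tau_j<\infty$;
>
> **(b)** if $T\ge BRs$, some channel has $s<\tau_j\le Rs$.
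>
> Consequently, a model with $k$ gates satisfies $T<CB\,(Cd\ell B)^k$. For fixed $d,L,\gamma$, this gives $\ell=\Omega(T^{1/(2k+1)})$. Proof in App. A.

To see where the exponent comes from, overwrite the bit once every $\Theta(\ell s)$ tokens. Channels of time scale at most $s$ cannot bridge these pauses, even with $\ell$ iterations. Every bit must therefore enter the slower channels. If these have time scale $\tau$, their $\ell$ copies together erase $O(\ell/\tau)$ bits per token. Keeping up with the input requires $\ell/\tau\gtrsim1/(\ell s)$, that is, $\tau\lesssim\ell^2s$. Each gate thus extends the reach of the model by a factor of at most $O(\ell^2)$.

The explicit bound has three further consequences.

- **Large weights help little.** For fixed $k$, if $d$ and $\ln(L/\gamma)$ are at most $T^{o(1)}$, then $\ell\ge T^{1/(2k+1)-o(1)}$.
- **Fast tracking needs many gates.** If $d$, $\ell$ and $\ln(L/\gamma)$ are at most polylogarithmic in $T$, then $k=\Omega(\log T/\log\log T)$.
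- **Extrapolation is linear.** If the gates, $L$ and $\gamma$ stay fixed as $T$ grows, then $\ell=\Omega(T)$. This follows from (a) with $s$ above every finite time scale.

### 3.2 A Matching Fixed-Point Iteration

> **Theorem 3.2.** Fix an automaton $\mathcal A$ and $k\ge0$. For every $T$, a tied model with $k$ token-independent gates converges in $O(T^{1/(2k+1)})$ iterations, and its fixed point tracks $\mathcal A$ up to length $T$ with margin $1$. The width and the map $\phi$ do not depend on $T$, while the gates and the positional inputs $\rho_t$ do. Proof in App. B.

The construction uses each channel as a shared communication line. Let $m\approx T^{1/(2k+1)}$ and choose the time scales $m^2,m^4,\dots,m^{2k}$. Passing values between neighbours solves blocks of length $m$. A channel of time scale $\tau$ then gains two more factors of $m$. First, $m$ blocks inside a window of length $\tau$ take turns on the line. Second, $m$ consecutive windows relay their results. Each of these stages costs $O(m)$ iterations.

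### 3.3 Hidden State Dependence in the Gate

A gate that reads the previous iterate tracks the doubled-letter automaton in **two** iterations at every length. Let $s_t=2x_t-1$ and store $s_t$ in channel 1. Give channel 2 the input $s_t$ and the gate

$$
1-\max\big(0,\;s_t\,h^{i-1}_{t-1,1}\big).
$$

From the second iteration on, this gate is $0$ at doubled letters and $1$ elsewhere, so channel 2 holds the last doubled letter. This is the usual selective implementation of a flip-flop (Sarrof et al., 2024).

Movahedi et al. (2025, Tab. 1) compare hidden state dependence in the gate and in the mixer experimentally. Thm. 3.1 separates the two: at constant width, Lipschitz constant and margin, imitating this gate through the mixer costs polynomially many iterations.

## 4 State-Tracking Without Hidden Flip-Flops

We start with groups (Sec. 4.1) and then reduce every remaining automaton to that case (Sec. 4.2).

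### 4.1 Groups from Prefix Parities

One slowly decaying channel computes all prefix parities of a bit sequence in $O(\log T)$ iterations. This commutative operation is enough for every finite group.

> **Theorem 4.1.** For every finite group $G$, all prefix products of a word in $G^T$ can be computed with $O(\log T)$ prefix parities and position-wise operations. The algorithm is deterministic, uses constant memory per position, and runs the same instructions at every position. Proof in App. C.2.

The algorithm inserts a factor $cc^{-1}$ between consecutive non-identity letters and absorbs its two halves into those letters. Both neighbours can agree on $c$, because it depends only on a prefix count that both know. A suitable fixed schedule of such insertions turns a constant fraction of the remaining letters into the identity, whatever the input.

### 4.2 The General Case

> **Theorem 4.2.** Fix an automaton $\mathcal A$ without a hidden flip-flop. For every $T$, a tied model with at most $|\Sigma|+1$ gates and no positional input converges in $O(\log^2T)$ iterations, and its fixed point tracks $\mathcal A$ up to length $T$ with margin $1$. Only one gate and the constant $\rho$ depend on $T$. If every letter permutes the states, one token-independent gate suffices. Proof in App. C.3.

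The proof cuts the input into segments so that a bounded number of consecutive segments contains every letter. The absence of a hidden flip-flop then forces the segments to act like permutations, apart from a bounded number of exceptions. Thm. 4.1 handles the permutations, and the exceptions are repaired one at a time.

## 5 Discussion

For sufficiently large constant width and Lipschitz constant, the results classify all finite automata:

| Task | Frozen gates | Iterations |
|---|---|---|
| Permutation automata, including $A_5$ and $S_5$ | $1$ | $O(\log^2T)$ |
| No hidden flip-flop | $\lvert\Sigma\rvert+1$ | $O(\log^2T)$ |
| Hidden flip-flop | any fixed $k$ | $\Theta(T^{1/(2k+1)})$ |

At fixed depth, flip-flops rank below non-solvable groups in difficulty (Petty et al., 2026). For frozen-gate iteration the order is reversed once the flip-flop is hidden. With one gate, $S_5$ takes $O(\log^2T)$ iterations, while the doubled-letter automaton takes $\Theta(T^{1/3})$.

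The lower bound is strongest when few gates are shared by many channels, or when a fixed model is run on growing lengths. It gives no polynomial bound once $k$ is of order $\log T$ and the gates are tuned to $T$. The constructions are statements about expressivity. Their mixers are not contractive, their fixed points need not be unique, and $\rho_t$ stores a constant number of bits per iteration. It remains open whether Householder or Kronecker mixers attain the same rates, and whether $\log^2T$ is optimal for groups.

**Conclusion.** In the frozen-gate model, the linear iteration count observed on $A_5$ can be reduced to a polylogarithmic one. With a constant number of gates, this is impossible precisely for automata with a hidden flip-flop, where the number of gates determines the optimal exponent.

# Appendices

## A The Lower Bound (Sec. 3.1)

### A.1 Comparing Two Runs

For two inputs $x,x'$ of equal length, define

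$$
\delta^i_{t,j}=(8L)^{-i}\big(h^i_{t,j}(x)-h^i_{t,j}(x')\big),\qquad D_t=\max_{1\le i\le\ell,\;1\le j\le d}|\delta^i_{t,j}|.
$$

All states lie in $[-1,1]^d$, so $D_t\le1$. If the automaton states differ at a position $t\le T$, the margin gives $D_t\ge\gamma(8L)^{-\ell}=\exp(-B)$.

**Lemma A.1.** Suppose $x$ and $x'$ agree at positions $t_0+1,\dots,t_1$. Let $\mu_j$ be the product of the gates of channel $j$ over these positions. Then

$$
\big|\delta^i_{t_1,j}-\mu_j\delta^i_{t_0,j}\big|\le(1-\mu_j)D_{t_0}/8. \tag{3}
$$

*Proof.* At a position $t$ with a common letter, Eq. 2 and the Lipschitz bound give

$$
\delta^i_{t,j}=\lambda_j(x_t)\,\delta^i_{t-1,j}+(1-\lambda_j(x_t))\,v^i_{t,j},\qquad |v^i_{t,j}|\le\tfrac18\max(D_t,D_{t-1}).
$$

Hence $D_t\le\max(D_{t-1},D_t/8)$, which implies $D_t\le D_{t-1}$. So $|v^i_{t,j}|\le D_{t_0}/8$ throughout the interval. Unrolling the recurrence expresses $\delta^i_{t_1,j}-\mu_j\delta^i_{t_0,j}$ as a combination of the $v^i_{t,j}$ with nonnegative weights of sum $1-\mu_j$. ∎

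### A.2 Proof for Theorem 3.1 (Time scales have no large gaps)

Let $u$ lead from the initial state to $p$. Put $w_0=ba$, $w_1=ab$ and $c=|ab|$. On $\{p,q\}$, the word $w_0$ resets to $p$ and $w_1$ resets to $q$. Set

$$
C=128+|u|+32c+40|e|,\qquad r=\lceil3s\rceil,\qquad N=\lceil B\rceil,
$$

and let $E$ consist of $r$ copies of $e$. Since $s\ge1$ and $B\ge2$, we have $r\le4s$, $N\le2B$ and $4^{-N}<\exp(-B)$.

Call a channel *fast* if $\tau_j\le s$. A *stretch* is an interval $(t_0,t_1]$ on which both inputs spell the same one of the words $E$, $w_0E$, $w_1E$. Over a stretch, a fast channel has $\mu_j\le\exp(-3)<1/8$. Eq. 3 therefore gives

$$
|\delta^i_{t_1,j}|\le D_{t_0}/4\qquad\text{for every fast channel } j. \tag{4}
$$

**Part (a).** Suppose every channel is fast or has $\tau_j=\infty$. Compare $uw_0E^N$ with $uw_1E^N$. These words lead to different states and have length at most $|u|+c+8Bs|e|\le CBs\le T$.

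A channel with $\tau_j=\infty$ has gate $1$ on all letters of $e$, and hence on all letters of $w_0$ and $w_1$. It keeps the value it had after $u$, so its difference is zero. By Eq. 4, the final value of $D$ is at most $4^{-N}<\exp(-B)$. This contradicts the margin.

**Part (b).** Suppose every channel is either fast or *slow*, meaning $\tau_j>Rs$. Every letter $\sigma$ of $w_0$ or $w_1$ occurs in $e$, so $-\ln\lambda_j(\sigma)\le1/\tau_j$. Over a stretch, a slow channel therefore satisfies

$$
-\ln\mu_j\le\frac{r+c}{Rs}\le\eta:=\frac{4+c}{R}\le\frac1{32}.
$$

In particular $\mu_j\ge1/2$.

*A difference that enters a slow channel persists.* Suppose $|\delta^i_{t_0,j}|=D_{t_0}$ for a slow channel $j$ at the start of a stretch. By Eq. 3 and $\mu_j\ge1/2$,

$$
|\delta^i_{t_1,j}|\ge\Big(\mu_j-\frac{1-\mu_j}{8}\Big)D_{t_0}\ge\mu_j^2D_{t_0}\ge D_{t_0}/4.
$$

Comparing with Eq. 4, the maximum $D_{t_1}$ is again attained in a slow channel. Moreover, $D_{t_1}\ge\exp(-2\eta)D_{t_0}$.

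*Every overwritten bit leaves such a difference.* Let $n=\lceil4d\ell B\rceil\le5d\ell B$. For $z\in\{0,1\}^n$, consider

$$
X(z)=u\;w_{z_1}E^N\;w_{z_2}E^N\cdots w_{z_n}E^N.
$$

These words have a common length

$$
t_*\le|u|+5d\ell B\,(c+8Bs|e|)\le Cd\ell B^2s=BRs\le T.
$$

Take $z\ne z'$, and let $\nu$ be the last index at which they differ. After the $\nu$-th reset word, the two inputs agree and split into at most $nN$ stretches.

At the end of the first $N$ of these stretches the automaton states differ, so $D\ge\exp(-B)$ there. If a fast channel attained the maximum at the end of each of these $N$ stretches, Eq. 4 would give $D\le4^{-N}$. Hence a slow channel attains it at one of these ends, and by persistence at all later ends. Applying persistence from the end of the $N$-th stretch yields

$$
D_{t_*}\ge\varepsilon:=\exp(-B-2\eta nN).
$$

*Packing.* The weights $(8L)^{-i}$ are at most $1$. So the $2^n$ vectors $(\mathbf h^1_{t_*},\dots,\mathbf h^\ell_{t_*})\in[-1,1]^{d\ell}$ are pairwise at distance at least $\varepsilon$ in the maximum norm. Comparing volumes gives $2^n\le(3/\varepsilon)^{d\ell}$, that is,

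$$
n\ln2\le d\ell(\ln3+B)+2\eta Nd\ell\,n\le2d\ell B+n/8.
$$

Here we used $2\eta Nd\ell\le4(4+c)/C\le1/8$. Since $\ln2-1/8>1/2$, it follows that $n<4d\ell B$, a contradiction.

**Counting gates.** Suppose $T\ge CBR^k$. Part (b) with $s=1,R,\dots,R^{k-1}$ gives a time scale in each of $(1,R],\dots,(R^{k-1},R^k]$. Part (a) gives one above $R^k$. These belong to $k+1$ distinct nonzero gates, which is impossible. Finally, $B=O(\ell)$ for fixed $L$ and $\gamma$, so $T=O(\ell^{2k+1})$ when $d$ is fixed too. ∎

## B The Matching Construction (Sec. 3.2)

### B.1 From Schedules to Tied Models

Fix the width and the set of registers. An *instruction* is a Lipschitz map that can serve as a mixer in Eq. 2. It sets the registers and *writes* a value into the scan of each other channel. The result of a scan can be *read* in the next iteration. Scans restart from zero in every iteration.

We use McShane's theorem (1934): a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applying it coordinate-wise and clipping to $[-1,1]$ shows that any function of the token and of finitely many bit-valued registers is an instruction. The same holds for a threshold test whose two cases are separated by a fixed gap.

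A *schedule* assigns an instruction to each iteration and position, independently of the input.

**Lemma B.1.** For every finite set of instructions there is one Lipschitz map $\phi$, using two extra registers, with the following property. For every schedule of length $\ell$, there are numbers $\rho_t$ such that the tied model converges in $\ell+2$ iterations and ends with the register contents produced by the schedule. If the schedule is the same at all positions, so is $\rho_t$.

*Proof.* Number the instructions $1,\dots,K$. Let instruction $0$ keep all registers and write zero to all other channels. For a schedule $\iota(i,t)$, put

$$
\beta=2K+2,\qquad \rho_t=\sum_{i=1}^{\ell}2\iota(i,t)\,\beta^{-i}.
$$

A number of this form with leading instruction $\iota$ lies in $I_\iota=[2\iota/\beta,(2\iota+1)/\beta]$.

The extra registers are a flag and a tape. When the flag is $0$, the map $\phi$ sets it to $1$, loads $\rho_t$ into the tape and outputs zero elsewhere. When the flag is $1$ and the tape holds $y\in I_\iota$, it keeps the flag, runs instruction $\iota$ and replaces $y$ by $\beta y-2\iota$.

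These finitely many cases lie at mutual distance at least $1/\beta$, and the map is bounded and Lipschitz on each. It is therefore Lipschitz on their union, and it extends. After $\ell+1$ iterations the tape is zero. The next iteration clears the non-register channels, and nothing changes afterwards. ∎

### B.2 Sending Messages Through a Channel

Let $\tau\ge2$ be a power of two, and consider a channel with gate $\lambda=1-1/\tau$. Then $1/4\le\lambda^\tau\le1/2$. If each position $s$ writes a bit $v_s$, position $t$ reads

$$
y_t=\tau^{-1}\sum_{s\le t}\lambda^{t-s}v_s.
$$

Divide the positions into consecutive *windows* of length $\tau$. Messages have constant length and are sent bit by bit. The windows send in seven turns, according to their index modulo $7$. Positions that are not sending write zero.

**Single sender.** Suppose each window has at most one sender, whose receivers lie at most $\tau$ positions after it. If the bit is $1$, a receiver reads $\tau y_t\ge\lambda^\tau\ge1/4$. If the bit is $0$, only earlier windows of the same turn contribute, and

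$$
\tau y_t\le\sum_{j\ge1}\lambda^{(7j-1)\tau}\le2/127<1/32.
$$

The receivers store these raw values in registers, which takes $O(1)$ iterations. They *decode* them by applying $y\mapsto\min(1,2y)$ a total of $\log_2\tau$ times and thresholding. Decoding does not use the channel and can be postponed.

**Whole window.** Suppose all positions of a window know a bit and write it. If it is $1$, every position of the next window reads at least $\lambda^\tau(1-\lambda^\tau)\ge1/8$. If it is $0$, every such position reads at most $\lambda^{6\tau}\le1/64$. The message is thus sent and decoded in $O(1)$ iterations.

### B.3 Proof for Theorem 3.2 (The exponent is attained)

Let $m\ge4$ be the least power of four with $m^{2k+1}\ge T$. Use one channel with gate $1-1/\tau$ for each $\tau\in\{m^2,m^4,\dots,m^{2k}\}$. By causality, we may pad the input to length $m^{2k+1}$.

We say that *level $n$* is reached when the input is divided into consecutive blocks of length $n$ and each position holds the map $V\to V$ induced by its block up to and including itself. Level $1$ is a function of the token.

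**From level $1$ to level $m$.** For $j=1,\dots,m-1$, the $(j+1)$-th position of each block of length $m$ reads the map of its left neighbour and prepends it to its own. This takes $O(m)$ iterations.

**From level $\tau/m$ to level $\tau$.** We pass from level $n$ to level $n\sqrt m$ twice, for $n=\tau/m$ and then for $n=\tau/\sqrt m$. Collect the blocks into groups of $\sqrt m$ consecutive blocks. A window contains at most $\sqrt m$ groups.

For $j=1,\dots,\sqrt m-1$, the last position of block $j$ in each group sends its current map to all positions of block $j+1$, which prepend it to their own. The groups within a window send one after another as single senders. Each receiver stores only its own message, and then all receivers decode simultaneously.

One value of $j$ costs $O(\sqrt m+\log\tau)$ iterations. This is $O(\sqrt m)$, because $\log\tau\le2k\log m$. The whole stage costs $O(m)$.

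**From level $\tau$ to level $m\tau$.** Collect the windows into groups of $m$, and let $F_j$ be the map of the $j$-th window of a group. First, the last position of each window $j<m$ sends $F_j$ to all of window $j+1$, as a single sender. All windows do this together in $O(\log\tau)$ iterations.

Next, for $j=1,\dots,m-1$, the whole of window $j$ sends $F_1\cdots F_{j-1}$ to window $j+1$, which appends $F_j$. Each of these steps costs $O(1)$. Finally, each position prepends the product of the earlier windows to its own map.

After $2k+1$ stages of cost $O(m)$ we reach level $m^{2k+1}$. Each position applies its map to the initial state and stores the result as a one-hot vector. The registers and the finite instruction set do not depend on $T$, so Lemma B.1 completes the proof. ∎

## C Automata Without Hidden Flip-Flops (Sec. 4)

### C.1 Primitive Operations

A *program* keeps a constant number of bits per position and runs the same sequence of steps at all positions. The following steps are allowed.

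- **Local:** apply a function of the token and the stored bits, taken from a fixed finite set.
- **Shift:** read a symbol from the left neighbour.
- **Latch$_\sigma$:** read a symbol from the last strictly earlier occurrence of the letter $\sigma$.
- **Parity:** given bits $v_s$, obtain $v_1\oplus\dots\oplus v_t$ at position $t$.

Shift and Latch return a null symbol, encoded by zeros, when the source position does not exist.

**Lemma C.1.** On inputs of length at most $T$, every step can be scheduled in $O(\log T)$ iterations, using a finite instruction set independent of $T$. Parity needs one token-independent gate, and each Latch$_\sigma$ needs one gate independent of $T$.

*Proof.* Local and Shift are single instructions. For Latch$_\sigma$, use the gate that is $0$ on $\sigma$ and $1$ elsewhere. Write the symbol bit by bit, and read the channel at position $t-1$.

For Parity, use the gate $\lambda=1-2^{-N}$ with $N=\lceil\log_2(4T^2)\rceil$. After the bits are written, position $t$ reads a value $y_t$ with

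$$
\Big|2^Ny_t-\sum_{s\le t}v_s\Big|\le\sum_{s\le t}(1-\lambda^{t-s})\le T^22^{-N}\le\tfrac14.
$$

The tent map $y\mapsto\operatorname{dist}(2y,2\mathbb Z)$ is $2$-Lipschitz, and its $N$-th iterate is $y\mapsto\operatorname{dist}(2^Ny,2\mathbb Z)$. Applying it $N$ times gives at most $1/4$ for even parity and at least $3/4$ for odd parity. A threshold finishes the step. ∎

Parity and Local give three derived operations on a set of marked positions.

- **Count** modulo a fixed power of two, in $O(1)$ steps. Parity gives the lowest bit of the prefix count. Keep only the marks of even rank and repeat to get the next bit.
- **First**, in $O(\log T)$ steps. Delete the marks of even rank $\lceil\log_2T\rceil$ times. Only the first mark survives.
- **Broadcast**, in $O(1)$ steps. If only one position contributes nonzero bits, Parity delivers its message to all later positions.

### C.2 Proof for Theorem 4.1 (Groups from prefix parities)

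Let $x_1,\dots,x_T\in G$ be the input. Position $t$ stores elements $g_t,y_t\in G$ and a copy of a common element $z$, with the invariant

$$
x_1\cdots x_t=z\,g_1\cdots g_t\,y_t.
$$

Initially $g_t=x_t$ and $z=y_t=1$. A position is *active* if $g_t\ne1$. Once no position is active, $zy_t$ is the desired product.

Choose a power of two $P\ge2$ with $P(1-1/|G|)^{P-1}\le1/2$. A *pattern* is a map $c:\mathbb Z_P\to G$. A *round* with pattern $c$ computes the number $n_t$ of active positions up to $t$, modulo $P$, and updates

$$
g_t\leftarrow c(n_{t-1})^{-1}g_t\,c(n_t),\qquad y_t\leftarrow c(n_t)^{-1}y_t,\qquad z\leftarrow z\,c(0).
$$

Position $t$ obtains $n_{t-1}$ from $n_t$ and its own status, so a round takes $O(1)$ steps. The invariant is preserved by telescoping. An inactive position has $n_{t-1}=n_t$ and stays inactive.

**Claim.** There are patterns $c_1,\dots,c_r$, depending only on $G$, such that among any $P-1$ active positions of consecutive ranks, at least one becomes inactive during the corresponding $r$ rounds.

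To prove the claim, choose $r$ with $2^r>|G|^{P-1}$, and draw all pattern values independently and uniformly from $G$. As long as the $P-1$ positions all stay active, their ranks stay consecutive. In round $i$ these ranks are $o_i+1,\dots,o_i+P-1$ modulo $P$, for some offset $o_i$.

Fix the $P-1$ initial elements and an arbitrary sequence of offsets, and apply the updates with these offsets. Round $i$ uses the $P$ independent values $c_i(o_i),\dots,c_i(o_i+P-1)$. Reading from left to right, each updated element has a fresh uniform right factor. So, conditionally on the earlier patterns, the updated elements are independent and uniform. The probability that none equals $1$ in any round is $(1-1/|G|)^{(P-1)r}$.

A union bound over all initial elements and all offset sequences gives failure probability at most

$$
|G|^{P-1}P^r(1-1/|G|)^{(P-1)r}\le|G|^{P-1}2^{-r}<1.
$$

Some choice of patterns therefore works for all initial elements and offsets at once. This proves the claim.

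A *phase* consists of these $r$ rounds followed by $|G|$ further rounds. The $j$-th further round uses $c(0)=1$ and $c(n)=f_j$ for $n\ne0$, where the partial products $f_1\cdots f_j$ enumerate $G$. Such a round multiplies the first active element by $f_j$ on the right. Hence the first active position, if one remains, becomes inactive during these rounds.

If a phase starts with $A\ge1$ active positions, it removes at least

$$
\max\big(1,\lfloor A/(P-1)\rfloor\big)\ge A/(2P)
$$

of them. After $O(\log T)$ phases, none remain. ∎

### C.3 Proof for Theorem 4.2 (All remaining automata)

For permutation automata, apply Thm. 4.1 to the symmetric group on $V$, followed by Lemmas C.1 and B.1. Only the Parity gate is used.

In general, the same two lemmas reduce the theorem to the case $\Gamma=\Sigma$ of the following statement.

> For every $\Gamma\subseteq\Sigma$, a program of $O(\log T)$ steps computes the map $V\to V$ of every prefix, on all words over $\Gamma$ of length at most $T$.

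We use induction on $|\Gamma|$. The empty alphabet is trivial. Let $\Gamma=\{\sigma_1,\dots,\sigma_r\}$.

**Step 1: Cutting the input.** A set $S$ of positions divides the word into *$S$-segments* by cutting after each point of $S$. A segment is *complete* if it ends at a point of $S$. Call $S$ *latchable* if, after $O(\log T)$ steps of preprocessing, every position can read a symbol from the last strictly earlier point of $S$ in $O(1)$ steps.

For a latchable set, Parity restarted in each segment costs $O(1)$ steps: subtract the latched prefix parity. First and Broadcast are then available inside all segments simultaneously. The occurrences of a letter $\sigma$ form a latchable set, whose segments we call $\sigma$-segments.

Let $S_1$ be the set of occurrences of $\sigma_1$. For $j\ge2$, let $S_j$ consist of the first occurrence of $\sigma_j$ after each point of $S_{j-1}$. Then

$$
\text{a point of } S_{j-1}\text{ lies strictly between any two points of } S_j. \tag{5}
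$$

Indeed, let $t<t'$ lie in $S_j$, where $t'$ is the first $\sigma_j$ after $s\in S_{j-1}$. Then $s\ge t$, and $s\ne t$ because their letters differ.

We show inductively that $S_j$ is latchable. An occurrence of $\sigma_j$ belongs to $S_j$ exactly when its $\sigma_j$-segment contains a point of $S_{j-1}$. First and Broadcast decide this during preprocessing.

To latch, each $t\in S_j$ broadcasts its symbol in its $S_{j-1}$-segment. It is the only sender there by (5). The endpoint $s\in S_{j-1}$ of that segment then relays the symbol by broadcasting it in its own $\sigma_j$-segment. Any two relays have an occurrence of $\sigma_j$ between them, so this sender is unique too.

The second broadcast ends at the first $\sigma_j$ after $s$, which is the successor $t'$ of $t$ in $S_j$. Together the two broadcasts cover exactly $(t,t']$. If $s$ or $t'$ does not exist, they cover the rest of the word. Thus $S_j$ is latchable.

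From now on, *cuts* are points of $S_r$ and *segments* are $S_r$-segments. By repeated use of (5), the interval spanned by $r$ cuts contains at least $j$ points of $S_j$ for every $j$. In particular,

$$
\text{any } r \text{ consecutive complete segments contain every letter of }\Gamma. \tag{6}
$$

**Step 2: Maps within a segment.** In each segment, use First and Broadcast to locate the first $\sigma_1$, then the first $\sigma_2$ after it, and so on. If $\sigma_r$ is reached, that position lies in $S_r$ and ends the segment. Every segment thus splits into at most $r$ pieces. The $j$-th piece is an interval without $\sigma_j$, followed by $\sigma_j$ or by the end of the segment.

For each $j$, run the program for $\Gamma\setminus\{\sigma_j\}$ on all these intervals at once. There is at most one such interval per segment, and each step is simulated in $O(1)$ steps:

- Parity is restarted in each segment, and positions outside the interval contribute zero.
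- Shift returns null at the first position of the interval.
- Latch$_\sigma$ returns null up to and including the first $\sigma$ of the interval. These positions are identified once, by First and Broadcast.

The closing letter of each piece obtains the map of its interval by Shift, using the identity if the interval is empty, and appends itself. With at most $r$ broadcasts, the maps of earlier pieces are prepended to those of later ones. After $O(\log T)$ steps in total, every position knows the map of its segment up to itself.

**Step 3: Segments act almost as permutations.** Let $y_1,y_2,\dots$ be the complete segments, and put $M=r|V|^2$. A *component* is a strongly connected component of the transition graph restricted to $\Gamma$. For $i>M$, define

$$
J_i=\big\{v\,y_{i-M}\cdots y_{i-1}\;:\;v\in V\text{ and } v\,y_{i-M}\cdots y_i\text{ lie in the same component}\big\}.
$$

We claim that $y_i$ is injective on $J_i$. Suppose it merges two distinct states of $J_i$, arising from $v$ and $v'$. Both trajectories stay in the component of the merged state, and they are distinct up to the end of $y_{i-1}$.

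Sample the pair of trajectories at the start and after every $r$ segments, up to the end of $y_{i-1}$. Among these $|V|^2+1$ samples, some pair $(p,q)$ with $p\ne q$ repeats. The word $e$ between the repetitions fixes both $p$ and $q$, and it contains all of $\Gamma$ by (6).

The remaining word merges $p$ and $q$ inside their component. By strong connectivity, it extends to words $a,b$ over $\Gamma$ that send both states to $p$ and to $q$, respectively. This is a hidden flip-flop, contrary to assumption. The claim follows.

Using a fixed rule, extend the restriction of $y_i$ to $J_i$ to a permutation $\pi_i$ of $V$. For $i\le M$, let $\pi_i$ be the identity. The $i$-th cut can compute $\pi_i$ after $M$ latches. Apply Thm. 4.1, with the identity at all other positions, so that this cut learns $\Pi_i=\pi_1\cdots\pi_i$.

**Step 4: Repairing the exceptions.** Fix a start state $q_0\in V$ and put $q_i=q_0y_1\cdots y_i$. Call $i$ *exceptional* if $q_i\ne q_{i-1}\pi_i$.

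If $i>M$ and $q_{i-M-1},q_i$ share a component, then $q_{i-1}\in J_i$, so $i$ is not exceptional. A trajectory changes component at most $|V|-1$ times. Hence there are at most $K=(M+1)|V|$ exceptions.

Start with the guesses $\hat q_i=q_0\Pi_i$ and $\hat q_0=q_0$, and repeat the following $K$ times.

1. Each cut latches $\hat q_{i-1}$ and tests whether $\hat q_i=\hat q_{i-1}y_i$.
2. The first failing cut $i$, if there is one, is found by First. All earlier guesses are correct, so this cut can compute $q_i$.
3. It broadcasts $z=q_i\Pi_i^{-1}$, and every cut $i'\ge i$ sets $\hat q_{i'}=z\Pi_{i'}$.

Each repetition makes the guesses correct up to the next exception. After $K$ repetitions, all guesses are correct. This costs $O(\log T)$ steps.

One more latch passes $q_i$ to the following segment, whose positions apply their maps from Step 2. The first segment uses $q_0$. Repeating Step 4 for each $q_0\in V$ gives the map of every prefix. This completes the induction and the proof. ∎
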